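\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true, linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Universality of AMP via External Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Kogan's theorem on Approximate Message Passing (AMP) for symmetric sub-Gaussian matrices: with polynomial nonlinearities of degree at most $D$, state evolution predicts the moments of each coordinate for $t\lesssim \log N/(D\log D)$ iterations, with error nearly $N^{-1/2}$. The proof is a leave-one-out induction and counts no trees. We run the induction for AMP perturbed by small external fields. The iterates are polynomials in these fields, so Markov's inequality for polynomials turns a bound on the iterates into the derivative bounds that the next step needs.
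\end{abstract}
\maketitle

\section{Introduction}

Approximate Message Passing (AMP) \cite{DMM} alternates multiplication by a random matrix with entrywise nonlinearities. Its iterates are approximately Gaussian, with variances given by a scalar recursion called \emph{state evolution}. For a fixed number of iterations, this was shown for Gaussian matrices in \cite{BM,Bol} and for sub-Gaussian matrices in \cite{BLM,CL}. Kogan \cite{Kog} treats polynomial nonlinearities of degree at most $D$ for $t\lesssim\log N/(D\log D)$ iterations. His argument expands the moments over labeled trees, resums the Wick-paired subtrees, and enumerates the remaining configurations.

We use the cavity, or leave-one-out, method \cite{MPV} instead. Two earlier works are closest to ours. Bao, Han and Xu \cite{BHX} prove a leave-one-out representation of AMP for Gaussian matrices and smooth Lipschitz nonlinearities, with error $(\log N)^{O(t^3)}N^{-1/2}$; see \cite{Han} for non-Gaussian matrices. Dandi, Gamarnik, Pernice and Zdeborov\'a \cite{DGPZ} justify the dynamical cavity method for sub-Gaussian matrices and a fixed number of iterations. The form of the expansion in Section~\ref{sec:cavity} comes from this line of work. The hard part of such arguments is to bound derivatives of the iterates, and the bounds in \cite{BHX,DGPZ} do not reach $t$ of order $\log N$.

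\subsection*{Contributions}
Our observation is that the derivative bounds follow from a bound on the iterates themselves, if that bound is proved under every small external field. This lets the following induction close.
\begin{itemize}
\item[(1)] One coordinate acts on the others as an external field of size about $N^{-1/2}$. By Markov's inequality for polynomials, the bound at time $t$ controls the Taylor expansion in this field.
\item[(2)] Hence $x_i^{t+1}$ is close to a sum of conditionally independent variables. This gives the bound at time $t+1$, with no deterioration.
\end{itemize}
Only two errors pass from one step to the next: the error in the variance, and the response of a coordinate to its own past fields. Each is multiplied by $\max\{D,M\}^{O(D)}$ per step, where $M$ bounds the coefficients and variances. The time horizon in the theorem allows for this growth.

Several tools are borrowed. We combine Markov's inequality with a discrete grid as in the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV}, where the variable is $1/N$. Deducing influence bounds from control over a neighborhood of external fields is familiar for spin systems, see for example \cite{CLV}. Lemma~\ref{lem:average} adapts the dyadic argument of Bousquet, Klochkov and Zhivotovskiy \cite{BKZ}, which builds on \cite{FV}, and Lemma~\ref{lem:clt} is Lindeberg's replacement argument. Beyond elementary probability, we use only the inequalities of Markov and Azuma--Hoeffding without proof.

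\smallskip
\noindent\textbf{Organization.}
Section~\ref{sec:cavity} introduces the external fields and derives an exact expansion. Section~\ref{sec:tools} fixes the scales and proves four general lemmas. Section~\ref{sec:se} carries out the induction and proves the theorems.

\smallskip
Our setting is that of \cite{Kog}.

\begin{defn}[AMP Instance]\label{defn:amp}
An \textbf{AMP instance} $(A,\mathcal F,x^0,D)_N$ consists of the following, where $\kappa\ge1$ does not depend on $N$.
\begin{itemize}
\item[(1)] A symmetric matrix $A\in\R^{N\times N}$ with zero diagonal. The entries $(A_{ij})_{i<j}$ are independent and centered, with $\E A_{ij}^2=1/N$ and $\log\E e^{\lambda A_{ij}}\le\kappa\lambda^2/(2N)$ for all $\lambda\in\R$.
\item[(2)] A family $\mathcal F$ of polynomials $f_s(z)=\sum_{d=0}^Dc_{s,d}z^d$, $s\ge0$, with $f_0(z)=z$.
\item[(3)] A vector $x^0$, independent of $A$, whose entries are independent and satisfy $\E(x_i^0)^2=\tau_0^2$ and $\E|x_i^0|^k\le(\kappa k)^{k/2}$ for all $k\ge1$.
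\end{itemize}
\end{defn}

With $f_{-1}\equiv0$ and $Z\sim\mathcal N(0,1)$, the iterates and their state evolution are
\[
x_i^{s+1}=\sum_jA_{ij}f_s(x_j^s)-\sum_jA_{ij}^2f_s'(x_j^s)f_{s-1}(x_i^{s-1}),
\qquad \tau_{s+1}^2=\E f_s(\tau_sZ)^2 .
\]

\begin{assumption}\label{assump}
Up to the horizon $T$, there is a constant $M\ge1$, independent of $N$ and $D$, with $\tau_s^2\le M$ and $|c_{s,d}|\le M$ for all $s\le T$ and $d\le D$.
\end{assumption}

We prove Theorems 1.3 and 1.4 of \cite{Kog} in the following form.

\begin{thm}\label{thm:main}
Fix $K_1\ge1000$. Consider an AMP instance satisfying Assumption~\ref{assump}, with $C_D:=K_1D\log(\max\{D,M\})>0$. If $N\ge N_0(K_1,M,\kappa)$, then for all $i\in[N]$ and all integers
\[
1\le T\le\frac{\log N}{C_D},\qquad 1\le m\le\frac{\log N}{K_1\log\log N},
\]
we have
\[
\left|\E(x_i^T)^m-\E(\tau_TZ)^m\right|\le N^{-1/2+480/K_1}.
\]
\end{thm}

\begin{thm}\label{thm:prob}
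In the same regime, $N^{-1}\sum_i(x_i^T)^m-\E(\tau_TZ)^m\to0$ in $L^2$, and hence in probability.
\end{thm}

The parameters $D$, $T$ and $m$ may depend on $N$. For large $N$, the range of $m$ contains the range $m\le\log\log N$ of \cite{Kog}.

\begin{remark}
The sub-Gaussian condition is printed in \cite{Kog} with $N^2$ in place of $N$. That version implies ours, but is incompatible with variance $1/N$ for large $N$. The conditions $T\ge1$ and $C_D>0$ are implicit there, since $x^0$ need not be Gaussian and the horizon has $C_D$ in its denominator.
\end{remark}

\section{Cavity Expansion of AMP Iterates}\label{sec:cavity}

\subsection*{Example: Two Iterations}
Take $f_1(z)=z^2$. Let $\bar x_j^1=x_j^1-A_{ij}x_i^0$ be the first iterate with coordinate $i$ removed. Then the second iterate is
\begin{equation}\label{eq:example}
x_i^2=\sum_jA_{ij}(\bar x_j^1)^2-(x_i^0)^2\sum_jA_{ij}^3 .
\end{equation}
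The Onsager term has cancelled the part linear in $x_i^0$. The first sum has coefficients independent of row $i$, and the second is a small remainder. We now derive such a formula at every time.

\subsection{AMP with External Fields}

\begin{defn}
Let $U\subseteq[N]$. A \textbf{field} is a real array $h=(a_j^s,b_j^s)_{j\in[N],\,1\le s\le T}$. The \textbf{system} $(U,h)$ starts from $(x_j^0)_{j\in U}$ and evolves by
\begin{equation}\label{eq:system}
x_j^{s+1}=\sum_{k\in U}A_{jk}u_k^s-\Big(\sum_{k\in U}A_{jk}^2v_k^s+b_j^{s+1}\Big)u_j^{s-1}+a_j^{s+1},\qquad j\in U,
\end{equation}
where $u_j^s=f_s(x_j^s)$, $v_j^s=f_s'(x_j^s)$ and $u_j^{-1}=0$.
\end{defn}

AMP is the system $([N],0)$. We write $\av w=N^{-1}\sum_jw_j$, the sum being over the index set of $w$.

Fix $i\in U$ and $0\le t<T$. A bar marks quantities of the system $(U\setminus\{i\},h)$, which are independent of row $i$ of $A$. With sums over $j\in U\setminus\{i\}$, put
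\[
y_i=\sum_jA_{ij}\bar u_j^t,\qquad
P_s=\sum_jA_{ij}\frac{\partial}{\partial a_j^s},\qquad
Q_s=\sum_jA_{ij}^2\frac{\partial}{\partial b_j^s}.
\]
For $k\in U\setminus\{i\}$, let $y_i^{(k)}$ be $y_i$ with $U$ replaced by $U\setminus\{k\}$.

\begin{lem}\label{lem:expansion}
For $j\in U\setminus\{i\}$,
\begin{equation}\label{eq:taylor}
u_j^t=\sum_{n,l\ge0}\frac1{n!\,l!}\Big(\sum_{s=1}^t\alpha_sP_s\Big)^n\Big(\sum_{s=1}^t\beta_sQ_s\Big)^l\bar u_j^t\,\bigg|_{\alpha_s=u_i^{s-1},\ \beta_s=v_i^{s-1}},
\end{equation}
and the same holds with $v_j^t,\bar v_j^t$ in place of $u_j^t,\bar u_j^t$. Moreover,
\begin{equation}\label{eq:cavity}
x_i^{t+1}=y_i+a_i^{t+1}+\sum_{s=1}^tr_su_i^{s-1}+\cE,
\end{equation}
where $r_s=\sum_jA_{ij}P_s\bar u_j^t$ for $s<t$, $r_t=-b_i^{t+1}$, and
\[
\cE=\sum_jA_{ij}\Big(u_j^t-\bar u_j^t-\sum_{s=1}^tu_i^{s-1}P_s\bar u_j^t\Big)-u_i^{t-1}\sum_jA_{ij}^2(v_j^t-\bar v_j^t).
\]
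\end{lem}

\begin{proof}
The terms $k=i$ in \eqref{eq:system} have the same effect as adding $A_{ij}u_i^s$ to $a_j^{s+1}$ and $A_{ij}^2v_i^s$ to $b_j^{s+1}$. So $u_j^t$ is the polynomial $\bar u_j^t$ evaluated at a shifted field, and \eqref{eq:taylor} is its finite Taylor series. For $t\ge1$ we have $P_t\bar u_j^t=A_{ij}\bar v_j^t$. Substituting this into $\cE$ shows that \eqref{eq:cavity} is equation \eqref{eq:system} for coordinate $i$. For $t=0$, both equations read $x_i^1=y_i+a_i^1$.
\end{proof}

\section{Polynomial and Concentration Estimates}\label{sec:tools}

\subsection{Scales}
From now on $N$ is large in terms of $K_1,M,\kappa$, and $C$ denotes a constant depending only on these. Let $G=\max\{D,M\}$. The hypothesis on $T$ says that $G^{DT}\le N^{1/K_1}$. Since $G\ge2$ or $G=M>1$, we have $G\ge1+1/C$, and so $DT\le C\log N$. Set
\begin{gather*}
q=D^T\lfloor\log N\rfloor^2,\qquad p=q\lfloor\log N\rfloor^3,\qquad k_0=\frac{4\log N}{K_1\log\log N},\\
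\Lambda=N^{12/K_1},\qquad \eta=\Lambda^{-8},\qquad \delta=\Lambda^{32}N^{-1/2},\qquad L=G^{9D}.
\end{gather*}
Here $q$ will bound degrees, $p$ the iterates, and $\Lambda$ their images under $f_s$. Fields will range over the cube $\cH=\{\|h\|_\infty\le\eta\}$. Note that $\delta\le\eta$, that $T\le q\le p$, and that $Cp^{10}\le\Lambda$. We use the last inequality freely to absorb factors of $T,q,p$ into $\Lambda$.

Considering $D^2\ge\log N$ and $D^2<\log N$ separately gives $(\log N)^D\le N^{2/K_1}$. Thus $2D\le k_0$ and $p^D\le N^{11/K_1}$, and for $s\le T$,
\begin{equation}\label{eq:fbound}
|f_s|,\ |f_s'|,\ |f_s''|\le(D+1)D^2Mp^D\le\Lambda\qquad\text{on }[-p,p].
\end{equation}
For a polynomial $\phi$, let $F_\phi(V)=\E\phi(\sqrt VZ)$, which is a polynomial in $V$. Then
\begin{equation}\label{eq:Fbound}
|F_{f_s^2}'(V)|\le G^{8D},\qquad F_{(f_s')^2}(V)\le G^{8D}\qquad(0\le V\le2M).
\end{equation}
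Indeed, for $D=1$ both quantities equal $c_{s,1}^2$. For $D\ge2$, expanding in monomials and using $\E Z^{2d}\le(2d)^d$ bounds both by $G^7(4MD)^D\le G^{4D+7}$.

\subsection{Markov's Inequality}
Markov's inequality states that a real polynomial $g$ of degree at most $q$ satisfies $\max_{[0,1]}|g'|\le2q^2\max_{[0,1]}|g|$; see \cite[Lemma 4.1]{CGTV}. We need a version for random polynomials that are bounded only one point at a time.

\begin{lem}\label{lem:markov}
Let $X(h)$ be a random polynomial of degree at most $q$, with $\Prob(|X(h)|>\alpha)\le\pi$ for each $h\in\cH$. Then for each $h\in\cH$ and each deterministic direction $w$,
\[
\Prob\big(|w\cdot\nabla X(h)|>4q^2\alpha\|w\|_\infty/\eta\big)\le6q^2\pi .
\]
\end{lem}

\begin{proof}
We may assume $\|w\|_\infty=\eta$. Let $g_\pm(\theta)=X(h+\theta(\pm w-h))$ for $\theta\in[0,1]$. Both segments lie in $\cH$, and $w\cdot\nabla X(h)=(g_+'(0)-g_-'(0))/2$. Except with probability $6q^2\pi$, both $|g_\pm|$ are at most $\alpha$ at all multiples of $1/(2q^2)$ in $[0,1]$. Every point of $[0,1]$ is within $1/(4q^2)$ of such a multiple, so Markov's inequality gives $\max|g_\pm|\le\alpha+\frac12\max|g_\pm|$. Hence $\max|g_\pm|\le2\alpha$ and $|g_\pm'(0)|\le4q^2\alpha$.
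\end{proof}

The conclusion holds on the same cube as the hypothesis, so the lemma can be iterated.

\subsection{Concentration}
Below, $O(q)$ means at most an absolute constant times $q$.

\begin{defn}
Given $\pi\in[e^{-p},1]$, an event holds \textbf{with high probability} (w.h.p.) if it fails with probability at most $N^{O(q)}\pi$. A random variable $X$ is \textbf{tame} if $\|X\|_{L^N}\le N^{O(q)}$.
\end{defn}

We may intersect $N^{O(q)}$ events that hold w.h.p. Tameness is a crude bound, used only to discard exceptional events. To verify it, let $d_s=1+D+\dots+D^s$, so that $d_{s+1}=1+Dd_s$ and $k_0d_T\le q$. By induction from \eqref{eq:system}, $x_j^s$ is a polynomial in $(A,x^0,h)$ of degree at most $d_s$, whose coefficients have absolute sum at most $N^{2d_s}$. The same holds for $y_i$ with $s=t+1$. In particular, $u_j^s$, $v_j^s$ and $\cE$ have degree at most $q$ in $h$. By H\"older's inequality, a polynomial in $(A,x^0)$ of degree $O(q)$ with absolute coefficient sum $N^{O(q)}$ is tame, and so are its conditional expectations. Every variable whose tameness we use is of this form.

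If $w$ is independent of row $i$ and $\av{w^2}\le C\alpha^2$ w.h.p., then the sub-Gaussian tail bound $2e^{-p^2/(8C\kappa)}\le e^{-p}$ gives
\begin{equation}\label{eq:subg}
\Big|\sum_jA_{ij}w_j\Big|\le p\alpha/2\qquad\text{w.h.p.}
\end{equation}
Similarly, $|A_{ij}|\le pN^{-1/2}$ and $|x_j^0|\le p$ w.h.p.

\begin{lem}\label{lem:azuma}
Let $\alpha\ge N^{-2}$.
\begin{itemize}
\item[(1)] If $X$ is tame and $|X|\le\alpha$ w.h.p., then $|\E[X\mid\mathcal G]|\le2\alpha$ w.h.p., for any $\sigma$-field $\mathcal G$.
\item[(2)] If $X_1,\dots,X_n$, $n\le N$, are tame martingale differences and $|X_k|\le\alpha$ w.h.p., then $|\sum_kX_k|\le4\alpha\sqrt{pn}$ w.h.p.
\end{itemize}
\end{lem}

\begin{proof}
H\"older's inequality and $\pi^{-1/N}\le e$ give $\E|X|\mathbf 1_{|X|>\alpha}\le N^{O(q)}\pi$. Hence $\E[|X|\mathbf 1_{|X|>\alpha}\mid\mathcal G]\le N^{-3}$ w.h.p., which proves (1). For (2), replace $X_k$ by $X_k\mathbf 1_{|X_k|\le\alpha}$ minus its conditional mean. By the same estimate, this changes the sum by at most $N^{-2}$ w.h.p. The Azuma--Hoeffding inequality states that a sum of $n$ martingale differences bounded by $c$ exceeds $\lambda$ in absolute value with probability at most $2e^{-\lambda^2/(2nc^2)}$. Take $c=2\alpha$ and $\lambda=3\alpha\sqrt{pn}$.
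\end{proof}

Let $\E_k$ denote integration over row and column $k$ of $A$. These operators commute, and we write $\E_S=\prod_{k\in S}\E_k$.

\begin{lem}\label{lem:average}
Let $g_i$, $i\in U$, be tame functions of $x^0$ and $(A_{jk})_{j,k\in U}$, and let $\beta\ge N^{-2}$. Suppose that $\E_ig_i=0$, and that $|g_i-\E_kg_i|\le\beta$ w.h.p.\ for $k\in U\setminus\{i\}$. Then $|\av g|\le p^2\beta$ w.h.p.
\end{lem}

\begin{proof}
For $i\in S\subseteq U$, put $g_i^S=\E_{S\setminus\{i\}}g_i$. Then $g_i^{\{i\}}=g_i$. Also $g_i^U=\E_Ug_i=0$, because every off-diagonal entry has an index other than $i$. Split $U$ into nearly equal halves repeatedly, down to singletons. By telescoping,
\[
\sum_{i\in U}g_i=\sum_{(S,S')}\ \sum_{i\in S}(g_i^S-g_i^{S'}),
\]
where $S'$ runs over the sets that are split, and $S$ over the two halves of $S'$.

Integrate out the rows $k\in S'\setminus S$ one at a time. This writes $g_i^S-g_i^{S'}$ as a sum of martingale differences, read in reverse order, each a conditional expectation of some $g_i-\E_kg_i$. By Lemma~\ref{lem:azuma}, $|g_i^S-g_i^{S'}|\le8\beta\sqrt{p|S'|}$ w.h.p.

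Given $x^0$ and the entries with both indices outside $S$, the variable $g_i^S-g_i^{S'}$ is centered and depends only on $(A_{ij})_{j\notin S}$. These variables are therefore conditionally independent for $i\in S$. By Lemma~\ref{lem:azuma} again, their sum is at most $32p\beta|S'|$ in absolute value w.h.p. Finally, $\sum_{(S,S')}|S'|\le2N\lceil\log_2N\rceil\le pN/32$.
\end{proof}

\begin{lem}\label{lem:clt}
Let $(w_j)_{j\ne i}$ be deterministic, with $\|w\|_\infty\le\Lambda$ and $V=\av{w^2}\le2M$. Then $y=\sum_jA_{ij}w_j$ satisfies, for integers $1\le k\le k_0$,
\[
\|y\|_{L^k}\le C\sqrt k,\qquad |\E y^k-\E(\sqrt VZ)^k|\le\Lambda^4N^{-1/2}.
\]
\end{lem}

\begin{proof}
Replace the summands one at a time by independent centered Gaussians with the same variances. By sub-Gaussianity, every partial sum $S$ that occurs has $\|S\|_{L^k}\le C\sqrt k$, and every summand $\zeta$ has $\|\zeta\|_{L^k}\le C\sqrt k\,\Lambda N^{-1/2}$. Expand $(S+\zeta)^k$ to second order in $\zeta$. A replacement changes the expectation only through the remainder, which vanishes for $k\le2$ and is otherwise at most $k^3|\zeta|^3(|S|+|\zeta|)^{k-3}$. By H\"older's inequality, the total change is at most $2k^3(2C\sqrt k)^k\Lambda^3N^{-1/2}$. Lastly, $2k^3(2C\sqrt k)^k\le(\log N)^{k_0+3}\le\Lambda$.
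\end{proof}

\section{State Evolution for Symmetric AMP}\label{sec:se}

Let $\gamma_0=1$ and $\gamma_{t+1}=L\gamma_t+2$. Then $\gamma_t\le(2T+1)L^T\le\Lambda$ for $t\le T$. For a system $(U,h)$ with $h\in\cH$, put
\[
\omega=\|h\|_\infty+\delta\le2\Lambda^{-8},\qquad R_j^{t,s}=\frac{\partial u_j^t}{\partial a_j^s}.
\]
Thus $R_j^{t,s}$ is the response of coordinate $j$ to its own field. It vanishes for $t<s$ and equals $v_j^s$ for $t=s$. For $0\le t<T$ we propagate three estimates:
\begin{itemize}
\item[$(\mathrm A_t)$] $|u_j^t|,|v_j^t|\le\Lambda$ for all $j\in U$.
\item[$(\mathrm B_t)$] $|\av{(u^t)^2}-\tau_{t+1}^2|\le\gamma_t\Lambda^6\omega$ and $\av{(v^t)^2}\le L$.
\item[$(\mathrm C_t)$] $|R_j^{t,s}|\le(\gamma_t|v_j^tv_j^s|+1)\,\omega$ for all $j\in U$ and $1\le s<t$.
\end{itemize}
Together with $(\mathrm A_s)$, they imply
\begin{equation}\label{eq:conseq}
\av{(u^t)^2}\le2M,\qquad |R_j^{t,s}|\le2\Lambda^3\omega\le1\quad(s<t).
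\end{equation}

\begin{defn}
We say that $\cP(t,\pi)$ holds if, for each $t'\le t$, each $U$ with $|U|\ge N-2(T-t')$ and each $h\in\cH$, the system $(U,h)$ satisfies $(\mathrm A_{t'})$, $(\mathrm B_{t'})$ and $(\mathrm C_{t'})$ with probability at least $1-\pi$.
\end{defn}

The condition on $|U|$ lets us remove two more coordinates each time we go back one step.

\subsection{Bounding the Cavity Expansion}

\begin{lem}\label{lem:step}
Suppose $\cP(t,\pi)$ holds, with $t<T$ and $\pi\in[e^{-p},1]$. Let $|U|\ge N-2(T-t-1)$, let $h\in\cH$, and let $i,k\in U$ be distinct. In the notation of Section~\ref{sec:cavity}, w.h.p.,
\begin{gather}
|\cE|\le\Lambda^{22}N^{-1/2},\qquad |r_s|\le\gamma_{t+1}\omega\quad(1\le s\le t),\label{eq:step1}\\
|x_i^{t+1}-y_i|\le\Lambda^3\omega,\qquad |y_i|\le p/2,\qquad |y_i-y_i^{(k)}|\le\Lambda^{12}N^{-1/2}.\label{eq:step2}
\end{gather}
\end{lem}

\begin{proof}
Put $\eps=\Lambda^{10}N^{-1/2}$. Bounds on random quantities below are in absolute value and hold w.h.p.

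\smallskip
Step 1: The remainder. Condition on row $i$, and assume that its entries are at most $pN^{-1/2}$. This does not affect the law of the barred system, and $P_s,Q_s$ become derivatives in fixed directions. Start from $(\mathrm A_t)$ for the barred system and apply Lemma~\ref{lem:markov} repeatedly. A product of $n$ of the operators $P_s$ and $l$ of the operators $Q_s$, applied to $\bar u_j^t$ or $\bar v_j^t$, is then at most
\[
\Lambda\,(4q^2/\eta)^{n+l}(pN^{-1/2})^{n+2l},
\]
except with probability $(6q^2)^{n+l}\pi$. Products with $n+l>q$ give zero, and there are at most $(2T+1)^q$ others. So all these bounds hold together w.h.p.

Since $|u_i^{s-1}|,|v_i^{s-1}|\le\Lambda$, the $(n,l)$ term of \eqref{eq:taylor} is at most $\Lambda\eps^{n+2l}/(n!\,l!)$. Summing gives
\begin{equation}\label{eq:stable}
|u_j^t-\bar u_j^t|,\ |v_j^t-\bar v_j^t|\le2\Lambda\eps,\qquad
\Big|u_j^t-\bar u_j^t-\sum_{s=1}^tu_i^{s-1}P_s\bar u_j^t\Big|\le2\Lambda\eps^2 .
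\end{equation}
Hence $|\cE|\le2p\sqrt N\Lambda\eps^2+2p^2\Lambda^2\eps\le\Lambda^{22}N^{-1/2}$.

\smallskip
Step 2: The coefficients $r_s$. Clearly $|r_t|\le\omega$. For $s<t$, write $J_{jl}=\partial\bar u_j^t/\partial a_l^s$, so that $J_{jj}=\bar R_j^{t,s}$. Then
\[
r_s=\av{\bar R^{t,s}}+\sum_j\Big(A_{ij}^2-\frac1N\Big)\bar R_j^{t,s}+\sum_jA_{ij}\sum_{l<j}A_{il}J_{jl}+\sum_jA_{ij}\sum_{l>j}A_{il}J_{jl}.
\]
By $(\mathrm C_t)$, $(\mathrm B_t)$, $(\mathrm B_s)$ and Cauchy--Schwarz, the first term is at most $(L\gamma_t+1)\omega$. The other three are sums of martingale differences in $j$, the last in decreasing order. Each inner sum over $l$ is a directional derivative of $\bar u_j^t$, so it is at most $\eps$ by Lemma~\ref{lem:markov}, as in Step 1. By \eqref{eq:conseq} and Lemma~\ref{lem:azuma}, the three sums total at most $4p^{5/2}N^{-1/2}+8p^{3/2}\eps\le\delta$. Thus $|r_s|\le(L\gamma_t+2)\omega=\gamma_{t+1}\omega$.

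\smallskip
Step 3: The main term. By \eqref{eq:cavity} and \eqref{eq:step1}, $|x_i^{t+1}-y_i|\le(2+T\Lambda^2)\omega\le\Lambda^3\omega$. The bound on $y_i$ follows from \eqref{eq:subg} and \eqref{eq:conseq}.

Finally, $y_i-y_i^{(k)}=\sum_jA_{ij}w_j$, where $w$ is independent of row $i$. Here $w_k=\bar u_k^t$. For $j\ne k$, $w_j$ is the change in $\bar u_j^t$ when coordinate $k$ is also removed. The hypothesis $\cP(t,\pi)$ covers $U\setminus\{i\}$ and $U\setminus\{i,k\}$, so \eqref{eq:stable} applies to this removal too. Therefore $\av{w^2}\le4\Lambda^2\eps^2+\Lambda^2/N\le5\Lambda^2\eps^2$, and \eqref{eq:subg} gives $|y_i-y_i^{(k)}|\le p\Lambda\eps\le\Lambda^{12}N^{-1/2}$.
\end{proof}

\subsection{Closing the Induction}

\begin{prop}\label{prop:induction}
There is an absolute constant $C_0$ such that $\cP(t,\pi_t)$ holds for all $0\le t<T$, where $\pi_t=N^{C_0q(t+1)}e^{-p}$.
\end{prop}

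\begin{proof}
For $t=0$, take $\pi=e^{-p}$. We have $u^0=x^0$ and $v_j^0=1$. So $(\mathrm A_0)$ holds w.h.p., $(\mathrm B_0)$ follows from Lemma~\ref{lem:azuma} applied to the variables $(x_j^0)^2-\tau_0^2$, and $(\mathrm C_0)$ is empty.

Now assume $\cP(t,\pi)$ with $t+1<T$, and let $U,h$ be as in Lemma~\ref{lem:step}. We show that the three estimates hold at time $t+1$ w.h.p. The failure probability is then multiplied by $N^{O(q)}$ at each step, with an absolute implied constant, which proves the proposition.

\smallskip
Step 1: Proof of $(\mathrm A_{t+1})$. By \eqref{eq:step2}, the numbers $x_i^{t+1}$, $y_i$ and $y_i^{(k)}$ lie in $[-p,p]$. Apply \eqref{eq:fbound}.

\smallskip
Step 2: Proof of $(\mathrm C_{t+1})$. Let $1\le s\le t$. None of $y_i,r_1,\dots,r_t$ depends on $a_i^s$. Differentiating \eqref{eq:cavity} therefore gives
\[
R_i^{t+1,s}=v_i^{t+1}\sum_{n=s}^{t-1}r_{n+1}R_i^{n,s}+v_i^{t+1}\frac{\partial\cE}{\partial a_i^s}.
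\]
The term $n=s$, if present, is at most $\gamma_{t+1}|v_i^{t+1}v_i^s|\,\omega$. By \eqref{eq:conseq}, the terms $n>s$ total at most $2T\Lambda^5\omega^2\le\omega/2$. The bound on $\cE$ in \eqref{eq:step1} holds for every field in $\cH$, so Lemma~\ref{lem:markov} applies to $\cE$. It bounds the last term by $4q^2\Lambda^{31}N^{-1/2}\le\omega/2$.

\smallskip
Step 3: Proof of $(\mathrm B_{t+1})$. Let $\phi$ be $f_{t+1}^2$ or $(f_{t+1}')^2$. By \eqref{eq:fbound}, $\phi$ is $2\Lambda^2$-Lipschitz on $[-p,p]$. Hence \eqref{eq:step2} gives
\[
|\av{\phi(x^{t+1})}-\av{\phi(y)}|\le2\Lambda^5\omega .
\]
Put $g_i=\phi(y_i)-\E_i\phi(y_i)$. Since $y_i^{(k)}$ does not depend on row $k$,
\[
g_i-\E_kg_i=(1-\E_k)(1-\E_i)\big(\phi(y_i)-\phi(y_i^{(k)})\big).
\]
This is at most $14\Lambda^{14}N^{-1/2}$, by \eqref{eq:step2} and Lemma~\ref{lem:azuma}(1). Lemma~\ref{lem:average} now gives $|\av g|\le\delta$.

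Let $V_i=\av{(\bar u^t)^2}$, computed with coordinate $i$ removed. The polynomial $\phi$ has degree at most $2D\le k_0$ and absolute coefficient sum at most $(D+1)^4M^2\le\Lambda$. So Lemma~\ref{lem:clt} gives $|\E_i\phi(y_i)-F_\phi(V_i)|\le\delta$. Altogether,
\[
\Big|\av{\phi(x^{t+1})}-\frac1N\sum_{i\in U}F_\phi(V_i)\Big|\le3\Lambda^5\omega .
\]
For $\phi=(f_{t+1}')^2$, \eqref{eq:Fbound} yields $\av{(v^{t+1})^2}\le G^{8D}+3\Lambda^5\omega\le L$, since $G\ge1+1/C$. For $\phi=f_{t+1}^2$ we have $F_\phi(\tau_{t+1}^2)=\tau_{t+2}^2\le M$. Then \eqref{eq:Fbound} and $(\mathrm B_t)$ for the barred systems yield
\[
|\av{(u^{t+1})^2}-\tau_{t+2}^2|\le L\gamma_t\Lambda^6\omega+3\Lambda^5\omega+\frac{2TM}N\le\gamma_{t+1}\Lambda^6\omega,
\]
where $2TM/N$ accounts for the coordinates outside $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:induction}, Lemma~\ref{lem:step} applies with $t=T-1$, $\pi=\pi_{T-1}$, $U=[N]$ and $h=0$. Now $\omega=\delta$. Since $qT\log N=o(p)$, the exceptional events have probability at most $e^{-p/2}$. By Cauchy--Schwarz, they contribute at most $N^{O(q)}e^{-p/4}\le N^{-q}$ to the expectation of a tame variable.

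Let $\mu=\E(\tau_TZ)^m$. As $m\le k_0/4$, we have $|\mu|\le(2Mm)^{m/2}\le(\log N)^m\le N^{1/K_1}$. Let $y$ denote $y_i$ or $y_i^{(k)}$; the second choice is needed only for Theorem~\ref{thm:prob}. In both cases $y=\sum_jA_{ij}w_j$, with $w$ independent of row $i$. By $(\mathrm A_{T-1})$ and $(\mathrm B_{T-1})$, w.h.p.\ $\|w\|_\infty\le\Lambda$ and $|\av{w^2}-\tau_T^2|\le\Lambda^7\delta$. On this event, Lemma~\ref{lem:clt} gives $\E_iy^{2m}\le(C\sqrt m)^{2m}$ and
\begin{equation}\label{eq:final1}
|\E_iy^m-\mu|\le\Lambda^4N^{-1/2}+m(2Mm)^{m/2}\Lambda^7\delta\le\tfrac12\Lambda^8\delta .
\end{equation}
By \eqref{eq:step2}, $\|x_i^T-y\|_{L^{2m}}\le3\Lambda^3\delta$. In particular, both $y$ and $x_i^T$ have $L^{2m}$ norm at most $\log N$. By H\"older's inequality,
\begin{equation}\label{eq:final2}
\|(x_i^T)^m-y^m\|_{L^2}\le3m(\log N)^{m-1}\Lambda^3\delta\le\Lambda^4\delta .
\end{equation}
Combining \eqref{eq:final1} and \eqref{eq:final2}, we obtain
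\[
|\E(x_i^T)^m-\mu|\le\Lambda^8\delta=N^{-1/2+480/K_1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
Put $X_i=(x_i^T)^m-\mu$. For $i\ne k$, put $Y=(y_i^{(k)})^m-\mu$ and $Y'=(y_k^{(i)})^m-\mu$. By the preceding proof, all of these have $L^2$ norm at most $2N^{1/K_1}$. Given $x^0$ and the entries with both indices outside $\{i,k\}$, the variables $Y$ and $Y'$ are independent. So \eqref{eq:final1} gives $|\E YY'|\le(\Lambda^8\delta)^2$, while \eqref{eq:final2} gives $|\E X_iX_k-\E YY'|\le\Lambda^5\delta$. Hence
\[
\E\av X^2\le4N^{-1+2/K_1}+\Lambda^5\delta+(\Lambda^8\delta)^2\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{Sharpness of the Rate}
The exponent $1/2$ in Theorem~\ref{thm:main} cannot be increased. In \eqref{eq:example}, take $x^0=\mathbf 1_N$, and let the variables $\sqrt NA_{ij}$ have a fixed law with third moment $\theta\ne0$. The second iterate then has mean $-\theta(N-1)N^{-3/2}$, whereas state evolution predicts mean zero.

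\end{document}
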